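# A Short Proof of the Error Rate Comparison for Two Cooperating Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observers test a binary hypothesis, each applying a likelihood ratio test to its own data. Raghavan and Baras showed that, for conditionally independent observers, the probability of agreeing on the wrong hypothesis can be made to decay at least as fast as the least probability of error of a central coordinator. Their proof computes both rates by Sanov's theorem and Lagrange duality. We prove the result without computing either rate, by comparing two finite sums term by term. The comparison holds for every sample size and every pair of thresholds. An appendix, which the proof does not use, gives a short derivation of the rates themselves.

## I. Introduction

### A. Motivation

A coordinator who sees the data of two observers can attain the least possible probability of error. A cheaper arrangement lets each observer announce a one-bit decision, which is accepted when the two bits coincide. It is natural to ask whether an agreement reached in this way is as trustworthy as the decision of the coordinator.

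### B. Literature Survey

In [1], Raghavan and Baras answer this question in terms of exponential rates. Their main result [1, Theorem IV.5] is that, under conditional independence, the optimal rate $R_d^*$ of wrong agreement is at least the optimal centralized rate $R_c^*$. The proof describes the decision regions by types and verifies that the resulting sets are regular closed. It then applies Sanov's theorem, solves the resulting convex programs by duality, and compares two variational formulas. We know of no other proof in the literature. The authors also explain the result heuristically, by observing that the agreement regions are likely to be smaller than the centralized regions.

In [2], Chernoff determines the centralized rate. In [3], Sason gives the exact rates for a single observer who may declare an erasure, which is the role played here by disagreement. The comparison can also be deduced from Chernoff's theorem, but that route still requires a large deviations lower bound.

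In [4] and [5], Willett, Swaszek and coauthors study sensors that rebroadcast decisions until they agree, and design a scheme whose consensus is the centralized decision. The underlying principle is that unanimous local tests reproduce the centralized test when their thresholds multiply to the centralized threshold. This is the earlier idea closest to our argument, and we claim no novelty for it.

### C. Problem Description

Our aim is to prove the theorem of [1], under its original hypotheses, directly from the definitions of the two error probabilities. The thresholds used should be ones for which the observers do agree with high probability, since wrong agreement is trivially avoided by never agreeing.

## II. Problem Formulation and Contributions

### A. Problem Set Up

1. The hypothesis $H\in\{0,1\}$ has prior probabilities $p_0,p_1>0$. Logarithms are to base 2.
2. Observer 1 sees $Y_k\in S_1$ and Observer 2 sees $Z_k\in S_2$, where $S_1$ and $S_2$ are finite. Given $H=h$, the pairs $(Y_k,Z_k)$ are i.i.d. with distribution $f_h$, whose marginals are $f_h^1$ and $f_h^2$.
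3. As in [1], $0<\mathbb D_{KL}(f_0^i\|f_1^i)<\infty$ for $i=1,2$. A symbol with $f_1^i=0$ then occurs under neither hypothesis, and we discard it. The ratios $f_1^i/f_0^i$ thus take values in $(0,\infty]$. We write $\ell_i=\log(f_1^i/f_0^i)$.

The observers are *conditionally independent* if
$$f_h(y,z)=f_h^1(y)f_h^2(z),\qquad h=0,1. \tag{1}$$
For a data string $x=(y_k,z_k)_{k=1}^n$, the joint probability of $H=h$ and $x$ is
$$w_h(x)=p_h\prod_{k=1}^n f_h(y_k,z_k).$$

### B. Contributions: Analysis and Key Idea

A string $x$ costs the optimal coordinator $\min(w_0(x),w_1(x))$. Under (1), it costs the pair of observers at most a constant times as much, and it costs them nothing if they disagree. Summing over $x$ proves the theorem. Our contribution is to observe that this comparison replaces the whole large deviations argument of [1], and gives a bound at every sample size.

Section III recalls the two algorithms, and Section IV contains the theorem with its complete proof. Section V gives two examples and Section VI concludes. The rates are evaluated in the Appendix, Section VII.

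## III. Algorithms

### A. Algorithm-1: Centralized Approach

The coordinator decides 1 on a set $\mathcal A_n$ of strings and 0 elsewhere. Its probability of error is
$$\gamma_n=\sum_{x\in\mathcal A_n}w_0(x)+\sum_{x\notin\mathcal A_n}w_1(x).$$
Choosing the smaller term for each $x$ gives
$$\gamma_n^*:=\min_{\mathcal A_n}\gamma_n=\sum_x\min\big(w_0(x),w_1(x)\big). \tag{2}$$

### B. Algorithm-2: Decentralized Approach

The observers form the likelihood ratios
$$\pi_n^1=\prod_{k=1}^n\frac{f_1^1(y_k)}{f_0^1(y_k)},\qquad \pi_n^2=\prod_{k=1}^n\frac{f_1^2(z_k)}{f_0^2(z_k)}.$$
Observer $i$ has a threshold $T_i\in(0,\infty)$ and decides 1 exactly when $\pi_n^i\ge T_i$. The observers agree on 1 and on 0, respectively, on the disjoint sets
$$\mathcal B_n^1=\{\pi_n^1\ge T_1,\ \pi_n^2\ge T_2\},\qquad \mathcal B_n^2=\{\pi_n^1<T_1,\ \pi_n^2<T_2\}.$$
Put $\mu_n=\mathbb P(\mathcal B_n^1\mid H=0)$ and $\nu_n=\mathbb P(\mathcal B_n^2\mid H=1)$. The probability of wrong agreement is
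$$\rho_n(T_1,T_2)=p_0\mu_n+p_1\nu_n=\sum_{x\in\mathcal B_n^1}w_0(x)+\sum_{x\in\mathcal B_n^2}w_1(x). \tag{3}$$

## IV. Analysis of the Algorithms

### A. Algorithm-1 vs Algorithm-2: Comparison of Error Rates

The optimal centralized rate is
$$R_c^*=\lim_{n\to\infty}-\tfrac1n\log\gamma_n^*. \tag{4}$$

The optimal decentralized rate is obtained by optimizing over thresholds. The sets analyzed in the appendix of [1] correspond to $T_i=2^{nt_i}$, with $t=(t_1,t_2)$ in
$$\mathcal T=\{t:\ \min\ell_i<t_i<\max\ell_i,\ i=1,2\}.$$
Accordingly, let
$$R_d(t)=\lim_{n\to\infty}-\tfrac1n\log\rho_n(2^{nt_1},2^{nt_2}),\qquad R_d^*=\sup_{t\in\mathcal T}R_d(t), \tag{5}$$
where $-\log0=\infty$. Since $f_0^i\ne f_1^i$, each $\ell_i$ takes both signs, so $0\in\mathcal T$. The existence of the limits in these definitions is checked in subsection IV-B.

**Theorem IV.1.** *Assume (1). Given thresholds $T_1,T_2$, put $\theta=T_1T_2\,p_1/p_0$ and $K=\max(\theta,1/\theta)$. Then, for every $n\ge1$,*
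$$\rho_n(T_1,T_2)\le K\gamma_n^*. \tag{6}$$
*Consequently,*
$$R_d^*\ge R_d(0)\ge R_c^*. \tag{7}$$

*Proof.* By (1), $w_1/w_0=(p_1/p_0)\,\pi_n^1\pi_n^2$. Therefore:

- on $\mathcal B_n^1$ we have $w_0\le w_1/\theta$, so $w_0\le K\min(w_0,w_1)$;
- on $\mathcal B_n^2$ we have $w_1\le\theta w_0$, so $w_1\le K\min(w_0,w_1)$.

The two sets are disjoint, so the sum (3) is at most $K$ times the sum (2). This is (6). Now take $T_1=T_2=1$, apply $-\frac1n\log$ to (6), and let $n\to\infty$. Since $K$ does not depend on $n$, we obtain (7). ∎

**Corollary IV.2.** *Assume (1).*

*(i) If $T_1T_2=p_0/p_1$, then for every $n$,*
$$\gamma_n^*-\rho_n(T_1,T_2)=\sum_{x\notin\mathcal B_n^1\cup\mathcal B_n^2}\min\big(w_0(x),w_1(x)\big)\ge0. \tag{8}$$

*(ii) ([1, Corollary IV.6]) If $R_d^*>R_c^*$, then there is $t\in\mathcal T$ with $\rho_n(2^{nt_1},2^{nt_2})<\gamma_n^*$ for all large $n$.*

*Proof.* In (i), $\theta=1$, so each term of (3) equals the corresponding term of (2). In (ii), choose $t$ with $R_d(t)>R_c^*$. ∎

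**Remark 1.** The conclusion does not depend on how the optimization defining $R_d^*$ is read. The main text of [1] minimizes $\rho_n$ before passing to the limit. As our bound is attained by the single pair $(1,1)$, it holds for either order of limit and optimization, and for every class of thresholds containing that pair. Some restriction is needed for the statement to have content: with free thresholds at each $n$, a very small $T_1$ and a very large $T_2$ give $\rho_n=0$.

**Remark 2.** Constant thresholds involve no such degeneracy. By the law of large numbers, $\frac1n\log\pi_n^i$ tends to $-\mathbb D_{KL}(f_0^i\|f_1^i)<0$ under $H=0$, and to $\mathbb D_{KL}(f_1^i\|f_0^i)\in(0,\infty]$ under $H=1$. The observers therefore agree on the true hypothesis with probability tending to one. By (6), every constant pair of thresholds does at least as well as the centralized rate.

### B. Existence of the Limits

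We use the standard subadditivity argument (Fekete's lemma; see [6, Section 6.1]). Suppose that $0\le a_n\le1$, $a_1>0$ and $a_{n+m}\ge a_na_m$. Then $a_n\ge a_m^{\lfloor n/m\rfloor}a_1^m$, so $\liminf_n a_n^{1/n}\ge a_m^{1/m}$ for every $m$. Hence $a_n^{1/n}$ converges. We apply this under (1).

For (4), let
$$\omega_n=\sum_x\min_{h}\prod_{k=1}^n f_h(y_k,z_k),\qquad\text{so that}\qquad \min(p_0,p_1)\,\omega_n\le\gamma_n^*\le\omega_n. \tag{9}$$
Here $\omega_1>0$, and $\omega_{n+m}\ge\omega_n\omega_m$ because $\min(aa',bb')\ge\min(a,b)\min(a',b')$ for nonnegative numbers. So (4) exists.

For (5), take $T_i=2^{nt_i}$. Concatenating strings from $\mathcal B_n^j$ and $\mathcal B_m^j$ gives a string in $\mathcal B_{n+m}^j$, so $\mu_{n+m}\ge\mu_n\mu_m$ and $\nu_{n+m}\ge\nu_n\nu_m$. By (1) and $t_i>\min\ell_i$, we have $\nu_1>0$. If $\mu_1=0$, then by (1) some observer $i$ has $\ell_i<t_i$ almost surely under $H=0$, and so $\mu_n=0$ for all $n$. In every case $\mu_n^{1/n}$ and $\nu_n^{1/n}$ converge, and $\rho_n^{1/n}$ converges to the larger of their limits.

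## V. Numerical Examples

The first example of [1] satisfies (1), with $p_0=0.4$ and the following marginals.

| | Observer 1 | Observer 2 |
|---|---|---|
| $H=0$ | $(0.2,\ 0.3,\ 0.5)$ | $(0.1,\ 0.25,\ 0.35,\ 0.3)$ |
| $H=1$ | $(0.45,\ 0.25,\ 0.3)$ | $(0.4,\ 0.3,\ 0.2,\ 0.1)$ |

For $n=1$, $T_1=1$ and $T_2=2/3$, one finds $\rho_1=0.127$ and $\gamma_1^*=0.291$. The six pairs on which the observers disagree contribute the difference $0.164$, in accordance with (8).

The second example shows that (6) can fail without (1). On the pairs $(0,0),(0,1),(1,0),(1,1)$, let
$$f_0=(0.62,\ 0.01,\ 0.01,\ 0.36),\qquad f_1=(0.01,\ 0.49,\ 0.49,\ 0.01).$$
For each observer the symbol 1 has likelihood ratio $0.5/0.37>1$, so $\rho_n(1,1)\ge p_0(0.36)^n$. On the other hand, $\min(a,b)\le\sqrt{ab}$ gives $\gamma_n^*\le\big(\sum\sqrt{f_0f_1}\big)^n\le(0.28)^n$.

## VI. Conclusion and Future Work

The comparison of rates in [1] follows from the termwise inequality behind (6). That inequality uses only the factorization of the likelihood ratio between the observers. It therefore applies equally to more than two observers and to data that are dependent in time. Like the theorem of [1], it concerns a fixed number of samples, rather than the decision taken at the first time of agreement. The rates of Algorithms 3 and 4 of [1], left open there, are not addressed here.

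## References

[1] A. Raghavan and J. S. Baras, "Cooperative hypothesis testing by two observers with asymmetric information," arXiv:2003.11612, 2020. Numbering follows the revised version; in the earlier version the main result is inequality (7).

[2] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[3] I. Sason, "On concentration and revisited large deviations analysis of binary hypothesis testing," arXiv:1111.1992, 2011.

[4] P. Willett, B. Tober, *et al.*, "Fully-connected non-hierarchical decentralized detection networks," in *Proc. 1st IEEE Conf. Control Applications*, 1992.

[5] P. F. Swaszek and P. Willett, "Parley as an approach to distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 31, pp. 447–457, 1995.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

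## VII. Appendix

Nothing in this section is needed for Theorem IV.1. The proof in [1] also expresses the rates as divergences, and we recover such expressions here. We assume $f_0,f_1>0$, so that all log-likelihood ratios are finite, as they are taken to be in the appendix of [1]. Condition (1) is assumed only where stated.

### A. A Change of Measure

The following is a case of Cramér's theorem, proved by the classical tilting method [6, Section 2.2]. Inequalities between vectors are coordinatewise.

**Lemma VII.1.** *Let $X_1,X_2,\dots$ be i.i.d. with distribution $f>0$ on a finite set $S$. Let $g:S\to\mathbb R^d$ satisfy $g(a)>0$ for some $a\in S$, and put $G_n=\sum_{k\le n}g(X_k)$. Then $M(v)=\sum f\,2^{v\cdot g}$ attains its minimum over $v\ge0$ at some $u$. Both $\mathbb P(G_n\ge0)$ and $\mathbb P(G_n>0)$ decay at the rate*
$$-\log M(u)=\mathbb D_{KL}(Q\|f),\qquad Q=f\,2^{u\cdot g}/M(u).$$

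*Proof.* The minimum exists because $M(v)\ge f(a)2^{v\cdot g(a)}$ tends to infinity on the orthant. The mean $m=\mathbb E_Q\,g$ is a positive multiple of $\nabla M(u)$, so $m\ge0$ and $u\cdot m=0$. Hence
$$\mathbb D_{KL}(Q\|f)=u\cdot m-\log M(u)=-\log M(u).$$
Markov's inequality gives $\mathbb P(G_n\ge0)\le M(u)^n$.

By Chebyshev's inequality, there is $c>0$ such that $E_n=\{\|G_n-nm\|\le c\sqrt n\}$ has probability at least $1/2$ under $Q$ for all $n$. On $E_n$, every coordinate of $G_n$ is at least $-c\sqrt n$, and $u\cdot G_n\le c\|u\|\sqrt n$. Thus
$$\mathbb P(E_n)=M(u)^n\,\mathbb E_Q\big[2^{-u\cdot G_n}\mathbf 1_{E_n}\big]\ge\tfrac12M(u)^n2^{-c\|u\|\sqrt n}.$$
Choose an integer $r=O(\sqrt n)$ with $r\min_jg_j(a)>c\sqrt n$. If $E_{n-r}$ occurs and the last $r$ symbols equal $a$, then $G_n>0$. So, for large $n$,
$$\mathbb P(G_n>0)\ge f(a)^r\,\mathbb P(E_{n-r})\ge M(u)^n2^{-O(\sqrt n)}.\qquad∎$$

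### B. The Centralized Rate

Let $\ell=\log(f_1/f_0)$ and $\phi(s)=\sum f_0^{1-s}f_1^s$. The function $\phi$ is strictly convex with $\phi(0)=\phi(1)=1$, so its minimizer $\tau$ lies in $(0,1)$. Writing $L_n=\sum_{k\le n}\ell(Y_k,Z_k)$, we have
$$\omega_n=\mathbb P(L_n\ge0\mid H=0)+\mathbb P(-L_n>0\mid H=1).$$
Apply the lemma to $(f_0,\ell)$ and $(f_1,-\ell)$, for which $M(v)$ is $\phi(v)$ and $\phi(1-v)$ respectively. With $Q_\tau=f_0^{1-\tau}f_1^\tau/\phi(\tau)$, (9) gives Chernoff's formula [2]:
$$R_c^*=-\log\phi(\tau)=\mathbb D_{KL}(Q_\tau\|f_0)=\mathbb D_{KL}(Q_\tau\|f_1). \tag{10}$$

### C. The Decentralized Rate

Fix $t\in\mathcal T$ and let $g(y,z)=(\ell_1(y)-t_1,\ \ell_2(z)-t_2)$. Then $g>0$ at a pair maximizing $\ell_1$ and $\ell_2$, and $g<0$ at a pair minimizing them. Put
$$M_0(v)=\sum f_0\,2^{v\cdot g},\qquad M_1(v)=\sum f_1\,2^{-v\cdot g}.$$
Let $u_h=(\lambda_h,\sigma_h)$ minimize $M_h$ over $v\ge0$. Normalizing the summands of $M_h(u_h)$ gives the distribution $\mathbb Q^h_{\lambda_h,\sigma_h}$ of [1, (8)]. The lemma, applied to $(f_0,g)$ and $(f_1,-g)$, gives the rates of $\mu_n$ and $\nu_n$. Therefore
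$$R_d(t)=\min_{h}\big[-\log M_h(u_h)\big]=\min_h\mathbb D_{KL}\big(\mathbb Q^h_{\lambda_h,\sigma_h}\|f_h\big). \tag{11}$$

**Remark 3.** Equation (10), and the supremum of (11) over $t$, correspond to [1, (5) and (9)]. In those formulas the multipliers for $h=0$ and $h=1$ must come from the same thresholds, and cannot be maximized independently as printed. For example, assume (1) with $f_0^i=(1/4,3/4)$ and $f_1^i=(3/4,1/4)$. The choice $\tau_0=\tau_1=1$ in [1, (5)] gives $\log3$, whereas $R_c^*=\log(4/3)$ by (10).

### D. Strictness of the Comparison

**Proposition VII.2.** *Assume (1) and $f_0,f_1>0$, and let $\phi_i(s)=\sum(f_0^i)^{1-s}(f_1^i)^s$. Then $R_d(0)=R_c^*$ if and only if $\phi_1$ and $\phi_2$ have the same minimizer. In all cases, $R_d^*>R_c^*$.*

*Proof.* By (1), $\phi=\phi_1\phi_2$. For $t=(\varepsilon,-\varepsilon)\in\mathcal T$,
$$M_0(\lambda,\sigma)=\phi_1(\lambda)\phi_2(\sigma)2^{-\varepsilon(\lambda-\sigma)}=M_1(1-\lambda,1-\sigma).$$
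Each $\phi_i$ has a unique minimizer, which lies in $(0,1)$. Taking $\varepsilon=0$ in (11) gives $R_d(0)=-\log(\min\phi_1\cdot\min\phi_2)$, while $R_c^*=-\log\min(\phi_1\phi_2)$ by (10). This proves the first claim.

Next, $M_0(\tau,\tau)=M_1(1-\tau,1-\tau)=\phi(\tau)$, and $\partial_\lambda M_0(\tau,\tau)$ vanishes for at most one value of $\varepsilon$. Choose any other small $\varepsilon$. Both points are interior to the orthant and neither is stationary, so both minima in (11) are smaller than $\phi(\tau)$. Hence $R_d(t)>R_c^*$. ∎
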